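\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\MS}{\mathcal M}
\newcommand{\Aa}{\mathcal A}
\newcommand{\Ee}{\mathcal E}
\newcommand{\Ss}{\mathcal S}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Learning a generic spin system:\\
weak disorder makes metastable states determine the Hamiltonian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the local minima of a generic Ising Hamiltonian determine it. Take any pairwise Hamiltonian of bounded norm on $N$ spins, such as a ferromagnet, a Hopfield network or a lattice model, and add Gaussian spin glass couplings of arbitrarily small fixed strength. With high probability, every pairwise Hamiltonian that keeps the resulting metastable states stable has the same couplings outside a bounded set of sites, up to a common factor and an error $N^{-k}$. If no spin of the original system can feel a field of order $\sqrt N$, there are no exceptional sites and the external fields are determined too. The proof also gives a result for interactions of any order: after the same perturbation, every Hamiltonian with bounded mean square local field has exponentially many metastable states.
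\end{abstract}

\section{Introduction}

A Hamiltonian fixes its metastable states (MS), the configurations whose energy is raised by every single spin flip. The inverse problem asks how much of the Hamiltonian can be read back from them. The data contain neither energies nor Boltzmann weights. Each state says only that $N$ local fields have the right sign.

Kanter and Gotesdyner \cite{KG} asked whether spin systems with the same MS have the same Hamiltonian, and argued that for a large class they do. Kuva, Kinouchi and Caticha \cite{KKC} turned this into a student--teacher problem. Their simulations and approximate theory indicate that $O(N)$ states suffice to learn a fully connected spin glass. They ended by asking about more structured teachers, noting that a ferromagnet cannot be learned and expecting Hopfield networks to be hard because they have fewer minima. This leaves a basic question: \emph{which Hamiltonians are determined by their MS?} We show that every pairwise Hamiltonian of bounded norm is, once it has been slightly perturbed.

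The first difficulty is to show that there are enough minima. For the Sherrington--Kirkpatrick (SK) model their mean number, about $e^{0.1992N}$, was found in \cite{TE,BM} and established rigorously in \cite{ADLO}. McKenna and Wu \cite{MW} recently treated mixed $p$-spin models with a potential depending on the magnetization, and proved that the mean is exponentially large in every external field. A large mean does not imply that a typical sample has many minima. The second moment results for typical samples \cite{MSS,DGZ} concern exchangeable couplings in zero field, and rest on explicit computations that are not available for an arbitrary Hamiltonian.

On the inverse side, SK couplings can be learned from Gibbs samples \cite{CK}, and discrete models can be learned from metastable distributions of a reversible Markov chain \cite{JLMV}. Both results use conditional probabilities at positive temperature. Honorio and Ortiz \cite{HO} study the learning of threshold games from their equilibria, with the set of equilibria as the target. Our notion of a generic instance is that of smoothed analysis \cite{ST}, which was applied to the identifiability of quantum Hamiltonians from probe measurements in \cite{CCH}.

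\section{Student and teacher in a perturbed spin system}

For a function $H$ on $\{-1,1\}^N$, the \emph{stability} of site $i$ is
\[
h_i(\sigma)=\tfrac12\big[H(\sigma^{(i)})-H(\sigma)\big],
\]
where $\sigma^{(i)}$ is $\sigma$ with spin $i$ reversed. The teacher is
\begin{equation}\label{teacher}
H_t(\sigma)=H_0(\sigma)-\varepsilon\sum_{i<j}G_{ij}\sigma_i\sigma_j .
\end{equation}
Here $H_0$ is deterministic, and $G$ is symmetric with zero diagonal and independent ${\cal N}(0,1/N)$ entries above it. The stabilities of $H_0$ and $H_t$ are denoted by $h^0$ and $h$. The set of MS is $\MS=\{\sigma:h_i(\sigma)>0\ \forall i\}$. We assume that
\begin{equation}\label{K}
\|h^0(\sigma)\|\le K\sqrt N\qquad\text{for all }\sigma .
\end{equation}
Unmarked norms are Euclidean or operator norms. Since $\|G\|\le3$ except with exponentially small probability, the perturbation changes the energy per spin of every configuration by at most $3\varepsilon/2$.

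For the learning problem $H_0$ is pairwise:
\begin{equation}\label{pair}
H_0(\sigma)=-\sum_{i<j}B^0_{ij}\sigma_i\sigma_j-\sum_if_i\sigma_i,
\qquad \|B^0\|+\|f\|/\sqrt N\le K .
\end{equation}
This implies (\ref{K}). The teacher couplings are $B=B^0+\varepsilon G$. A \emph{student} is any pairwise Hamiltonian, with couplings $J$, fields $f'$ and stabilities $h'$. It may depend on $G$ in any way. It \emph{retains} $\sigma$ if $h'_i(\sigma)\ge0$ for all $i$. All coupling matrices are symmetric with zero diagonal.

\section{Results}

\begin{theorem}\label{main}
Fix $K,\varepsilon,\theta>0$ and an integer $k\ge1$. There are $C,\zeta>0$ such that, for large $N$ and every $H_0$ as in (\ref{pair}), the following holds with probability at least $1-e^{-N^{1/4}}$.

There is a set $X$ of at most $C$ sites such that every student retaining all but a fraction $e^{-\theta N}$ of $\MS$ satisfies, for some $\Lambda\ge0$,
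\begin{equation}\label{concl}
|J_{ij}-\Lambda B_{ij}|\le\Lambda N^{-k}\qquad\text{for all }i,j\notin X .
\end{equation}
If moreover
\begin{equation}\label{nohub}
\max_i\Big(|f_i|+\sum_j|B^0_{ij}|\Big)\le\zeta\sqrt N,
\end{equation}
then $X=\emptyset$, and $|f'_i-\Lambda f_i|\le\Lambda N^{-k}$ for all $i$.
\end{theorem}

Both (\ref{pair}) and (\ref{nohub}) hold for the Curie--Weiss model, for models of bounded degree with bounded coefficients, and for typical Hopfield matrices with $o(N)$ patterns. Condition (\ref{pair}) holds for typical Hopfield matrices at every finite load. The case $H_0=0$ is the SK model.

The abundance of minima needs no pairwise structure.

\begin{theorem}\label{count}
For all $K,\varepsilon>0$ there is $c>0$ such that, for large $N$ and every function $H_0$ satisfying (\ref{K}),
\[
\Pr\big(|\MS|\ge e^{cN}\big)\ge1-e^{-cN}.
\]
\end{theorem}

Section 4 produces $e^{c_0N}$ approximately stable states, with $c_0$ independent of the accuracy. Section 5 turns them into exact MS, and shows that these can expose any bounded group of spins to prescribed fields. Section 6 uses such groups to compare student and teacher.

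\medskip\noindent\textbf{Conventions.}
Rescaling $H_t$ and adjusting $K$ and $k$, we take $\varepsilon=1$. Constants $c,C$ may depend on the fixed parameters, but never on $N$ or $H_0$, and $N$ is large. We write $x^\pm=\max(\pm x,0)$ and $I$ for the binary entropy. A Hamming ball of radius $\alpha N$, $\alpha\le1/2$, has at most $e^{I(\alpha)N}$ points.

Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function, and put $\ell=-\log\Phi$ and $\psi=\phi/\Phi=-\ell'$. We use the standard bounds $0<\ell''<1$ and $0<\psi(x)\le1+|x|$.

Finally, $h=h^0+\xi$ with $\xi_i(\sigma)=\sigma_i(G\sigma)_i$. If $q=\sigma\cdot\sigma'/N$, then
\begin{equation}\label{cov}
\E\,\xi_i(\sigma)\xi_j(\sigma')=\delta_{ij}\,q\,\sigma_i\sigma_i'
+\frac1N\sigma_i\sigma'_i\sigma_j\sigma'_j-\frac2N\delta_{ij}.
\end{equation}

\section{Approximately stable states}

Let $\Aa_\gamma=\{\sigma:\|h(\sigma)^-\|\le\gamma\sqrt N\}$. This set contains $\MS$.

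\begin{proposition}\label{approx}
There is $c_0=c_0(K)\in(0,1)$ such that, for every fixed $\gamma>0$, we have $|\Aa_\gamma|\ge e^{c_0N}$ except with probability $e^{-cN}$.
\end{proposition}

We first replace $G$ by a random field and relax the stability condition by $\kappa$. A chaining argument shows that the resulting entropy is nearly linear in $\kappa$.

\begin{lemma}\label{field}
Let $y$ be a standard Gaussian vector and
$\Ee(\kappa)=\{\sigma:h^0_i(\sigma)+\sigma_iy_i\ge-\kappa\ \forall i\}$.
For every integer $n\ge n_0(K)$ there is $\kappa\in\{2^{-n},2^{-n-1},\dots,2^{-4n}\}$ with
$\E\log|\Ee(\kappa)|\ge\kappa^{11/10}N$.
\end{lemma}

\begin{proof}
The function $M(a)=\E\max_\sigma[-H_0(\sigma)+a\,y\cdot\sigma]$ is convex. Put $L=2K+1$ and $p=\Phi(-L)$. Take a ground state $\sigma^*$ of $H_0$ and reverse the spins with $y_i\sigma_i^*\le-L$. The result $\sigma$ has $\E\,y\cdot\sigma=2\phi(L)N\ge2LpN$. Its law is also obtained by flipping each spin of $\sigma^*$ at rate one for a time $-\frac12\log(1-2p)\le2p$. Under that dynamics $H_0$ has drift $2\sum_ih_i^0\le2KN$. Hence $M(1)-M(0)\ge2pN$, and by convexity
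\begin{equation}\label{resp}
M(\sqrt{1+r^2})-M(1)\ge pr^2N/2\qquad(0<r\le1).
\end{equation}

Take $r=4^{-n}$ and $\kappa_j=2^{-n-j}$ for $0\le j\le3n$. Condition on $y$, let $U(\sigma)=-H_0(\sigma)+y\cdot\sigma$, and let $y'$ be an independent copy of $y$. Start from any $\sigma=\pi_{-1}$. Obtain $\pi_j\in\Ee(\kappa_j)$ from $\pi_{j-1}$ by flipping, one at a time, spins of stability below $-\kappa_j$. Each flip raises $U$ by more than $2\kappa_j$. With $d_j$ the Hamming distance between $\pi_{j-1}$ and $\pi_j$, we get
\[
U(\sigma)+ry'\cdot\sigma\le\max U+\sum_{j=0}^{3n}\big[ry'\cdot(\pi_{j-1}-\pi_j)-2\kappa_jd_j\big]+ry'\cdot\pi_{3n}.
\]
The term $j=0$ is at most $2\sum_i(r|y_i'|-\kappa_0)^+$. For $j\ge1$ and a fixed pair of configurations, the bracket $Y$ satisfies $\E e^{\kappa_jY/r^2}=1$. There are at most $|\Ee(\kappa_{j-1})|^2$ pairs, so its expected maximum is at most $(2r^2/\kappa_j)\log|\Ee(\kappa_{j-1})|$. The expected maximum of the last term is at most $r(2N\log|\Ee(r^2)|)^{1/2}$.

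If the lemma failed, averaging over $y$ would bound the left side of (\ref{resp}) by
\[
N\Big[2r\,\E(|y_1'|-r^{-1/2})^++4r^2\sum_j\kappa_j^{1/10}+\sqrt2\,r^{21/10}\Big]\le Cr^{41/20}N .
\]
This contradicts (\ref{resp}) when $n$ is large.
\end{proof}

We now trade the random field for $G$ by an interpolation in the style of Guerra \cite{Gu}. As in \cite{Ta03}, a term of uncertain sign is controlled by Talagrand's positivity principle. We use the following form, due to Panchenko \cite[Theorem 1]{Pa}.

\begin{quote}
For each $\Delta>0$ there is a random function $g$ on the unit sphere of $\R^N$ with these properties. Conditionally on auxiliary variables, it is a centered Gaussian process with variance bounded in terms of $\Delta$ only. For every probability measure $\nu$ on the sphere, the probability measure $\nu_g\propto e^g\nu$ satisfies $\E\,\nu_g^{\otimes2}\{z^1\cdot z^2\le-\Delta\}\le\Delta$.
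\end{quote}

\begin{proof}[Proof of Proposition \ref{approx}]
Fix a large $n=n(K)$ and let $\kappa_*$ be given by Lemma \ref{field}. Put $F_0=\kappa_*^{11/10}$ and $t_0=\kappa_*^{3/5}$, and fix any $t_1\in(0,t_0)$.

\medskip\noindent\emph{The path.}
For $v+w+t^2=1$ and $\kappa\ge0$ define
\[
x_i(\sigma)=h_i^0(\sigma)+\sqrt v\,\xi_i(\sigma)+\sqrt w\,\sigma_iy_i,
\qquad W(\sigma)=\prod_i\Phi\Big(\frac{x_i(\sigma)+\kappa}t\Big).
\]
Let $Z=\sum_\sigma W(\sigma)$ and $F=N^{-1}\E\log Z$. We move $(v,t^2,\kappa)$ along two straight segments, each in unit time:
\[
(0,t_0^2,\kappa_*)\longrightarrow(1/4,t_0^2,0)\longrightarrow(1-t_1^2,t_1^2,0).
\]
On both, $v$ increases and $w$ decreases. At the start, $Z$ is the average of $|\Ee(\kappa_*)|$ over a part of the random field of variance $t_0^2$. Jensen's inequality gives $F\ge F_0$ there. We claim that $F\ge F_0/2$ on the whole path.

Let $\lambda_i=\partial\log W/\partial x_i=t^{-1}\psi((x_i+\kappa)/t)>0$. Then
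\begin{equation}\label{lam}
\max_\sigma\|\lambda(\sigma)\|/\sqrt N\le C\big(1+\|G\|+\|y\|/\sqrt N\big),
\end{equation}
and the right side has bounded moments. The Gaussian Poincar\'e inequality gives ${\rm Var}\log Z\le CN$. Consequently
\begin{equation}\label{Zlarge}
F\ge F_0/2\quad\Longrightarrow\quad\Pr\big(Z\ge e^{F_0N/3}\big)=1-o(1).
\end{equation}

\medskip\noindent\emph{The derivative.}
Cut the path into time steps of length $\Delta$. Within one step, let $v_-$ and $w_-$ be the least values of $v$ and $w$. Using independent copies $\tilde G,\tilde y$, realize $\sqrt v\,G$ and $\sqrt w\,y$ as
\[
\sqrt{v_-}\,G+\sqrt{v-v_-}\,\tilde G,\qquad\sqrt{w_-}\,y+\sqrt{w-w_-}\,\tilde y .
\]
Let $\bar\lambda$ be $\lambda$ computed with $\tilde G=0$, $\tilde y=0$ and the values of $t,\kappa$ at the beginning of the step. Since $\psi$ is Lipschitz, $\max_\sigma\|\lambda-\bar\lambda\|/\sqrt{\Delta N}$ has bounded moments.

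Put $z(\sigma)=(\bar\lambda_i\sigma_i)_{i\le N}/\|\bar\lambda\|$, and take $g$ independent of everything else. Let $\tilde F$ and $\av{\cdot}$ be the free energy and the Gibbs average for the weights $W(\sigma)e^{g(z(\sigma))}$. By Jensen's inequality $0\le\tilde F-F\le C_\Delta/N$. For two replicas with overlap $q$, set
\[
A_1=\frac1N\sum_i\lambda_i^1,\qquad
A_{12}=\frac1N\sum_i\lambda_i^1\sigma_i^1\sigma_i^2,\qquad
r=\frac1N\sum_i\lambda_i^1\lambda_i^2\sigma_i^1\sigma_i^2,
\]
and define $A_2$ and $A_{21}$ symmetrically. Also let $\Theta=(NW)^{-1}\sum_i\partial^2W/\partial x_i^2$.

The factor $e^{g(z(\sigma))}$ depends neither on time nor on $\tilde G,\tilde y$. Gaussian integration by parts with (\ref{cov}), and the heat equation for $\Phi(x/t)$, show that $v,w,t^2,\kappa$ contribute to $2\tilde F'$ the respective terms
\[
v'\,\E\av{\Theta+A_1^2-qr-A_{12}A_{21}}+O(1/N),\quad
w'\,\E\av{\Theta-r},\quad(t^2)'\,\E\av\Theta,\quad2\kappa'\,\E\av{A_1}.
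\]
Primes here are time derivatives. As $v'+w'+(t^2)'=0$, the terms in $\Theta$ cancel:
\begin{equation}\label{der}
2\tilde F'=v'\,\E\av{A_1^2-A_{12}A_{21}}
+\E\av{[v'(1-q)+(t^2)']\,r}+2\kappa'\,\E\av{A_1}+O(1/N).
\end{equation}
The same formula without $g$ shows that $|F'|\le C$.

Write ``err'' for any quantity bounded by $C\sqrt\Delta+o(1)$, where $C$ does not depend on $\Delta$ and $o(1)$ refers to $N\to\infty$ at fixed $\Delta$. We need two facts.
\begin{itemize}
\item[(a)] $\E\av{r^-}={\rm err}$. To see this, apply the positivity principle conditionally on $G,y,\tilde G,\tilde y$, with $\nu$ the image of $W/Z$ under $z$. Cauchy--Schwarz gives the bound with $\bar\lambda$ in place of $\lambda$. Restoring $\lambda$ costs $C\sqrt\Delta$.
\item[(b)] If a set $\cal C$ of pairs, defined without using $g$, has mass at most $e^{-cN}$ under $(W/Z)^{\otimes2}$ with probability $1-o(1)$, then $\E\av{|r|1_{\cal C}}=o(1)$. Indeed, $\E_g\av{1_{\cal C}}$ is at most $C_\Delta$ times this mass, by Cauchy--Schwarz, with Minkowski's inequality for the numerator and Jensen's for the denominator. Then use (\ref{lam}).
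\end{itemize}
In the next two paragraphs we assume $F\ge F_0/2$, so that (\ref{Zlarge}) applies.

\medskip\noindent\emph{First segment.}
Call $\sigma^1$ \emph{soft} if $A_1\ge\kappa_*^{1/10}/8$. Soft configurations have small weight. Indeed, with $U=\sqrt{2\log(1/\kappa_*)}$,
\[
\psi(x)\le4U\ell(x)+\kappa_*\qquad(x\in\R).
\]
For $x\le0$ this follows from $\ell(x)\ge\log2+x^2/2$. For $0\le x\le U$ it follows from $\ell(x)\ge1-\Phi(x)\ge\phi(x)/(1+x)$ and $\psi\le2\phi$. For $x\ge U$ we have $\psi(x)\le\kappa_*$.

Put $\alpha=\kappa_*^{3/4}$. Summing over the sites of a soft configuration gives
\[
-\frac1N\log W\ge\frac{\kappa_*^{7/10}/8-\kappa_*}{4U}\ge2I(\alpha),
\]
because $n$ is large. So, when $Z\ge1$, the pairs of soft configurations at distance at most $\alpha N$ have mass at most $e^{-I(\alpha)N}$. Let $\chi$ be the indicator that both replicas are soft. Using $(1-q)r\ge(1-q)|r|-4r^-$, (a) and (b), we obtain
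\begin{equation}\label{g1}
\E\av{(1-q)r}\ge2\alpha\,\E\av{\chi|r|}-{\rm err}.
\end{equation}

Let $\bar A=\av{A_11_{\rm soft}}$ and $\Gamma_{ij}=N^{-1}\av{1_{\rm soft}\lambda_i\sigma_i\sigma_j}$. Then
\[
\av{\chi A_{12}A_{21}}={\rm tr}\,\Gamma^2\le\sum_{i,j}\Gamma_{ij}^2=\av{\chi qr}\le\av{\chi|r|}.
\]
We have $\av{A_1^2}\ge\av{A_1A_2}$, and $A_1A_2\ge A_{12}A_{21}$ pointwise because $\lambda>0$. Therefore
\begin{equation}\label{g2}
\av{A_1^2-A_{12}A_{21}}\ge2\alpha\av{\chi(A_1A_2-A_{12}A_{21})}\ge2\alpha\big(\bar A^2-\av{\chi|r|}\big).
\end{equation}
On this segment $v'=1/4$, $(t^2)'=0$ and $\kappa'=-\kappa_*$. Inserting (\ref{g1}) and (\ref{g2}) into (\ref{der}),
\[
\tilde F'\ge\E\big[\alpha\bar A^2/4-\kappa_*\bar A\big]-F_0/8-{\rm err}
\ge-\kappa_*^{5/4}-F_0/8-{\rm err}\ge-F_0/4-{\rm err}.
\]

\medskip\noindent\emph{Second segment.}
Now $v'\ge1/2$, $-t_0^2\le(t^2)'\le0$ and $\kappa'=0$. The first term of (\ref{der}) is nonnegative. The coefficient of $r$ is bounded, and it is nonnegative unless the replicas are within distance $t_0^2N$. Since $W\le1$ and $I(t_0^2)=I(\kappa_*^{6/5})\le F_0/6$, such pairs have mass at most $e^{-F_0N/6}$ on the event in (\ref{Zlarge}). By (a) and (b), $\tilde F'\ge-{\rm err}$.

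\medskip\noindent\emph{End of the proof.}
Take $\Delta$ small and then $N$ large. If $F\ge2F_0/3$ at the beginning of a step, then $F\ge F_0/2$ during the step, so the estimates above apply. The accumulated loss is at most $F_0/4+{\rm err}\le F_0/3$. The claim follows by induction over the steps.

At the endpoint $w=\kappa=0$. Configurations with $W<2^{-N}$ contribute less than $1$ to $Z$. By (\ref{Zlarge}), with probability $1-o(1)$ at least $e^{F_0N/4}$ configurations have $W\ge2^{-N}$. These satisfy $\|x^-\|\le2t_1\sqrt N$, and $\|h-x\|\le t_1^2\|G\|\sqrt N$. For small $t_1$ they lie in $\Aa_{\gamma/2}$ whenever $\|G\|\le3$.

The $\lceil e^{F_0N/4}\rceil$-th smallest value of $\|h(\sigma)^-\|/\sqrt N$ thus has median at most $\gamma/2$. It is a $\sqrt{2/N}$-Lipschitz function of the standard Gaussians $\sqrt NG_{ij}$, so it exceeds $\gamma$ with probability at most $e^{-\gamma^2N/16}$. We may take $c_0=2^{-5n}/4\le F_0/4$, which does not depend on $\gamma$.
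\end{proof}

\section{Exactly stable states}

We hold back a small part of the disorder. Write $G=\sqrt{1-t^2}\,G^1+tG^2$ with independent copies $G^1,G^2$ of $G$. Let $\xi^1,\xi^2$ be the corresponding stabilities, and put
\[
h^1=h^0+\sqrt{1-t^2}\,\xi^1,\qquad Q(x)=\sum_i\ell(x_i/t),\qquad
\Ss=\{\sigma:Q(h^1(\sigma))\le\eta N\}.
\]
The set $\Ss$ depends only on $G^1$.

\begin{lemma}\label{cheap}
For every $\eta>0$ there is $t>0$ such that, except with probability $e^{-cN}$,
\[
|\Ss|\ge\tfrac12\max\big(|\MS|,e^{c_0N}\big).
\]
\end{lemma}

\begin{proof}
By (\ref{cov}), $\xi(\sigma)$ is a vector of independent ${\cal N}(0,1-2/N)$ variables plus an independent common shift. So $|h_i(\sigma)|\le\vartheta$ holds on a given set of $m$ sites with probability at most $\vartheta^m$. Take $\vartheta=8^{-32/\eta}$. A union bound over configurations and sets shows that, except with probability $2^{-N}$, every $\sigma$ has at most $\eta N/32$ such sites. Condition on a $G$ with this property and with $\|G\|\le3$.

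We can write $G^2=tG+\sqrt{1-t^2}\,G^3$, with $G^3$ an independent copy of $G$. For $\sigma\in\Aa_{t^2}$, the vector $h^1/t$ then differs from
\[
u=h^+/t-\sqrt{1-t^2}\,\xi^3
\]
by a vector of norm at most $4t\sqrt N$. At most $(\eta/32+t^4/\vartheta^2)N$ sites have $h_i\le\vartheta$. The function $\ell$ is convex and decreasing, and $\E\ell(y_1)=1$ for a standard Gaussian $y_1$. Hence, for small $t$,
\[
\E\sum_i\ell(u_i)\le N\big[\eta/32+t^4/\vartheta^2+\E\ell(\vartheta/t+y_1)\big]\le\eta N/16 .
\]
From $\ell\ge0$ and $\ell''\le1$ we get $(\ell')^2\le2\ell$, so $u\mapsto(\sum_i\ell(u_i))^{1/2}$ is $1$-Lipschitz. The covariance of $\xi^3$ has norm at most $2$. By Gaussian concentration, this function is at most $\sqrt{\eta N}/2$ except with probability $e^{-\eta N/64}$. In that case $\sigma\in\Ss$, provided $8t\le\sqrt\eta$.

By Markov's inequality, $\Ss$ contains half of $\Aa_{t^2}$ except with probability $2e^{-\eta N/64}$. Now use Proposition \ref{approx} and $\MS\subset\Aa_{t^2}$.
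\end{proof}

Each member of $\Ss$ will be an exact MS with probability at least $e^{-2\eta N}$. The next lemma shows that many of these rare events occur, although they may be strongly correlated. It plays the role of Talagrand's estimate for cutting a large subset of the cube by random half-spaces \cite{Ta99}. The martingale in its proof is familiar from Gaussian analysis; see for instance \cite{El}.

\begin{lemma}\label{select}
Let $g$ be a standard Gaussian vector. For each $\sigma$ in a finite set $\cal T$, let $E_\sigma$ be an event of probability at least $p>0$, defined by finitely many inequalities $a\cdot g\ge c_a$. Let ${\cal K}_\sigma$ be the convex cone generated by its vectors $a$. Suppose that a symmetric relation, ``close'', relates each $\sigma$ to at most $V$ elements, and that for some $\delta\in(0,1)$
\begin{equation}\label{cone}
\omega\cdot\omega'\le(1-\delta)\|\omega\|\,\|\omega'\|
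\qquad(\omega\in{\cal K}_\sigma,\ \omega'\in{\cal K}_{\sigma'})
\end{equation}
whenever $\sigma,\sigma'$ are not close. Put $b=4/\delta$. Then for $T\ge4V/\delta$,
\[
\Pr(\text{fewer than $T$ of the $E_\sigma$ occur})\le\big(T/(|{\cal T}|p^b)\big)^{\delta/2}.
\]
\end{lemma}

\begin{proof}
Realize $g$ as $g_1$, where $(g_u)_{0\le u\le1}$ is a Brownian motion. Put $w_\sigma(u)=\Pr(E_\sigma\mid g_u)$. For $u<1$ we have $dw_\sigma=w_\sigma\,\omega_\sigma\cdot dg_u$, where $\omega_\sigma=\nabla\log w_\sigma$. The function $w_\sigma$ is nondecreasing in each direction $e$ that satisfies $a\cdot e\ge0$ for all the vectors $a$. By Farkas' lemma, $\omega_\sigma\in{\cal K}_\sigma$.

Let $Y=\sum_\sigma w_\sigma^b$, and let $\av\cdot$ be the average with weights $w_\sigma^b/Y$. While $Y\ge T$, every weight is at most $1/T$. Treating close pairs separately, we get
\[
\|\av\omega\|^2\le(1-\delta+V/T)\av{\|\omega\|^2}\le(1-3\delta/4)\av{\|\omega\|^2}.
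\]
By It\^o's formula, the drift of $Y^{-\delta/2}$ is
\[
\frac{\delta b^2}4\,Y^{-\delta/2}\Big[(1+\delta/2)\|\av\omega\|^2-(1-\delta/4)\av{\|\omega\|^2}\Big]\le0 .
\]
Now $Y(0)\ge|{\cal T}|p^b$, which we may assume exceeds $T$. Stopped when $Y$ reaches $T$, the process $Y^{-\delta/2}$ is a bounded supermartingale. So $Y$ reaches $T$ with probability at most $(T/Y(0))^{\delta/2}$. As $u\to1$, $Y(u)$ tends almost surely to the number of events that occur.
\end{proof}

\begin{proof}[Proof of Theorem \ref{count}]
Choose $\alpha<1/2$ with $I(\alpha)=c_0/4$. Call $\sigma,\sigma'$ close if $\sigma'$ is within distance $\alpha N$ of $\sigma$ or of $-\sigma$, so that $V=2e^{c_0N/4}$ is admissible. Put $\delta=\alpha/2$ and $b=4/\delta$. Choose $\eta$ with $(5b+2)\eta\le c_0/8$, and take $t$ from Lemma \ref{cheap}.

Condition on $G^1$. For $\sigma\in\Ss$ let $E_\sigma=\{h^1_i+t\xi_i^2\ge0\ \forall i\}$, an event in the Gaussians $\sqrt NG^2_{ij}$. The $\xi_i^2(\sigma)$ have nonnegative covariances, and variances in $[1/2,1]$. Slepian's inequality and $\Phi(\sqrt2x)\ge\Phi(x)^2$ give
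\begin{equation}\label{slep}
\Pr(E_\sigma)\ge e^{-2Q(h^1(\sigma))}\ge e^{-2\eta N}.
\end{equation}

The elements of ${\cal K}_\sigma$ are the vectors
\[
\omega_{ij}=\sigma_i\sigma_j(\lambda_i+\lambda_j),\qquad i<j,\quad\lambda\in[0,\infty)^N.
\]
Their signs are prescribed by $\sigma$, and $\|\omega\|^2\le2N\|\lambda\|^2$. Suppose $\sigma,\sigma'$ are not close, and consider the cut between the sites where they agree and those where they differ. Every site lies on at least $\alpha N$ cut edges. These edges therefore carry at least $\alpha N\|\lambda\|^2\ge\delta\|\omega\|^2$ of the squared norm of $\omega$, and likewise for $\omega'$. On them $\omega_{ij}\omega'_{ij}\le0$. Cauchy--Schwarz on the other edges proves (\ref{cone}).

Apply Lemma \ref{select} with $T=|\Ss|e^{-(2b+1)\eta N}$, which is at least $e^{c_0N/2}$ on the event of Lemma \ref{cheap}. At least $T$ events occur, except with probability $e^{-\delta\eta N/2}$. Almost surely no stability vanishes, so each of them gives an MS.
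\end{proof}

From now on $H_0$ is pairwise. For a set of sites $D$ and $\sigma\in\{-1,1\}^{D^c}$, the field at any site $j$ coming from outside $D$ is
\[
u_j(\sigma)=f_j+\sum_{m\notin D}B_{jm}\sigma_m .
\]
We call $\sigma$ a \emph{window on $D$} if $\sigma_ju_j(\sigma)>\sum_{l\in D}|B_{jl}|$ for every $j\notin D$. The outside spins are then stable whatever the spins in $D$ do, so $D$ behaves as an isolated system in the fields $u_l(\sigma)$.

\begin{proposition}\label{window}
Fix $\theta>0$ and integers $d,k'\ge1$. There are $\beta,\zeta,C>0$ such that, except with probability $e^{-cN^{1/3}}$, one can choose a set $X$ with $|X|\le C$, and a pattern $\pi^R\in\{-1,1\}^R$ for each set $R$ with $|R|\le\beta N$, so that the following holds.

For each such $R$, each $D\subset X^c$ with $|D|\le d$, and each target $u^*\in[-K-1,K+1]^D$, more than $e^{-\theta N}|\MS|$ windows on $D$ satisfy
\[
\sigma=\pi^R\ \text{ on }R\setminus D,\qquad|u_l(\sigma)-u_l^*|\le N^{-k'}\quad(l\in D).
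\]
Under (\ref{nohub}), $X=\emptyset$.
\end{proposition}

\begin{proof}
Keep $\alpha,\delta,b$ from the last proof. Choose $\eta$ with $(5b+2)\eta<\min(\theta,c_0/8)$, and take $t$ from Lemma \ref{cheap}. Put $\zeta=\sqrt{\eta/(3d)}$, and choose $\beta$ with $I(\beta)+\beta\le\delta\eta/4$.

First fix $D$, $R$, an arbitrary pattern $\pi$ on $R$, and a target $u^*$ on a grid of mesh $N^{-k'}/2$. For $j\notin D$ put
\[
\mu_j=\sum_{l\in D}|B_{jl}^0|+N^{-1/4},\qquad
x_j(\sigma)=\sigma_j\Big(f_j+\sum_{m\notin D}\big(B^0_{jm}+\sqrt{1-t^2}\,G^1_{jm}\big)\sigma_m\Big)-\mu_j .
\]
Let $\cal T$ consist of the $\sigma\in\{-1,1\}^{D^c}$ that equal $\pi$ on $R\setminus D$ and satisfy
\[
Q(x(\sigma))\le2\eta N,\qquad\Big|f_l+\sum_{m\notin D}B^0_{lm}\sigma_m\Big|\le2\zeta\sqrt N\quad(l\in D).
\]
This set depends only on the $D^c\times D^c$ block of $G^1$, on which we condition. Let $E_\sigma$ be the event that $\sigma_ju_j\ge\mu_j$ for all $j\notin D$, and $|u_l-u_l^*|\le N^{-k'}/2$ for all $l\in D$.

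The first group of conditions involves the $D^c\times D^c$ block of $G^2$. As in (\ref{slep}), it has probability at least $e^{-4\eta N}$. The second involves the $D\times D^c$ block of $G$, which is independent of the other two blocks. The Gaussian density shows that it has probability at least $e^{-3d\zeta^2N}=e^{-\eta N}$.

The cone of $E_\sigma$ is an orthogonal sum of two cones. The first satisfies (\ref{cone}) as before. The second consists of the matrices $(\nu_l\sigma_m)$ with $\nu\in\R^D$. It satisfies (\ref{cone}) because $|\sigma\cdot\sigma'|\le(1-2\alpha)|D^c|$ for configurations that are not close. By Cauchy--Schwarz, so does the sum.

If $|{\cal T}|\ge e^{c_0N/2}$, Lemma \ref{select} now shows that at least $|{\cal T}|e^{-(5b+1)\eta N}$ events occur, except with probability $e^{-\delta\eta N/2}$. There are at most $N^Ce^{\delta\eta N/4}$ choices of $(D,R,\pi,u^*)$, so we may assume this for all of them. We may also assume the conclusion of Lemma \ref{cheap}, $\|G^1\|\le3$, and $\max|G_{ij}|\le N^{-1/3}$. By the last bound, $E_\sigma$ implies that $\sigma$ is a window.

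It remains to make $\cal T$ large. By (\ref{K}), the set $\{i:|h_i^0(\sigma)|>\zeta\sqrt N\}$ has at most $K^2/\zeta^2$ elements, and under (\ref{nohub}) it is empty. Let $X$ be its most frequent value on $\Ss$. Among the members of $\Ss$ with this value, let $\pi^R$ be the most frequent pattern on $R$. At least $N^{-C}2^{-\beta N}|\Ss|$ configurations share both.

If $D\cap X=\emptyset$, their restrictions to $D^c$ belong to the set $\cal T$ for $\pi=\pi^R$. Indeed, $x$ differs from the restriction of $h^1$ by a vector of norm $O(N^{1/4})$, the function $\sqrt Q$ is $t^{-1}$-Lipschitz, and deleting $D$ changes each unperturbed field by at most $dK$. Restriction is at most $2^d$-to-one, so $|{\cal T}|\ge e^{-\eta N}|\Ss|\ge e^{c_0N/2}$. The number of windows is therefore at least $\frac12e^{-(5b+2)\eta N}|\MS|>e^{-\theta N}|\MS|$.
\end{proof}

\section{Determining the couplings}

Put
\[
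s=2k+6,\qquad\rho=N^{1-s/2}=N^{-k-2},\qquad a=\sqrt NB,\qquad a'=\sqrt NJ .
\]
If a group of spins can be reversed as a block between two MS, the unknown fields that the student puts on it cancel. To build enough such groups, we use small auxiliary clusters supplied by the disorder.

\begin{lemma}\label{helper}
Fix an integer $Y\ge1$. Except with probability $e^{-c\sqrt N}$, the following holds for every site $i$, every set $U\not\ni i$ with $|U|\le s+1$, all integers $c_m\in[-Y,Y]$ $(m\in U)$, and every real $T\in[-Y,Y]$. There are at least $c\sqrt N$ disjoint sets $P$ of $s$ sites outside $U\cup\{i\}$ such that
\begin{itemize}
\item[(i)] $|a_{lm}-c_m|\le1$ for $l\in P$, $m\in U$, and $|a_{ll'}-Y|\le1$ for distinct $l,l'\in P$;
\item[(ii)] $|\sum_{l\in P}a_{il}-T|\le\rho$, and $|a_{il}|\le|T|+2$ for $l\in P$.
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to take $T$ on a grid of mesh $\rho/2$, and to strengthen (ii) to $|\sum_la_{il}-T|\le\rho/2$ and $|a_{il}-T/s|\le1$. There are then polynomially many choices of the data, so we may fix one.

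Call a pair of sites heavy if $\sqrt N|B^0_{lm}|>L_0$. Each site is in at most $K^2N/L_0^2$ heavy pairs. Call $P$ light if there is no heavy pair inside $P$ or between $P$ and $U\cup\{i\}$. For a large constant $L_0$, at least three quarters of the $s$-sets outside $U\cup\{i\}$ are light.

Let $n=\lfloor\sqrt N\rfloor$. Averaging over a random choice, we find $\lfloor n/2\rfloor$ disjoint blocks of $n$ sites outside $U\cup\{i\}$, such that in at least half of the blocks at least half of the $s$-sets are light. In such a block, let $\cal Z$ count the light sets satisfying the conditions.

The relevant $a_{lm}$ are independent unit Gaussians with means bounded by $L_0$. Thus $\E{\cal Z}\ge cn^s\rho$. Two distinct $s$-sets each contain a site that the other does not, so both sums lie in the required interval with probability at most $\rho^2$. Hence $\E{\cal Z}^2\le n^s\rho+(n^s\rho)^2$. Since $n^s\rho\ge1$, we get $\Pr({\cal Z}>0)\ge c$. Different blocks use independent variables, and Chernoff's bound finishes the proof.
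\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Proposition \ref{window} with $d=2s+2$ and $N^{-k'}=\rho/N$. Choose an integer $L\ge3$ with $(K+3)^2/L^2\le\beta/2$, and apply Lemma \ref{helper} with $Y=3L+5$. Assume also that $\|G\|\le3$ and $\max|G_{ij}|\le N^{-1/3}$. Together these events have the required probability, and the rest of the argument is deterministic.

Fix a student as in the theorem. It fails to retain at most $e^{-\theta N}|\MS|$ of the MS. Distinct windows on $D$ have disjoint sets of extensions. So each family of windows in Proposition \ref{window} contains a \emph{clean} one, all of whose metastable extensions are retained.

\medskip\noindent\emph{Reversing a block.}
Fix $i\notin X$, and write $a_i,a_i'$ for the $i$-th rows. Consider a vector $v\in\{0,\pm1\}^N$ supported on at most $2s+1$ sites outside $X\cup\{i\}$. Call it \emph{cohesive} if $v_l(av)_l\ge|a_{il}|+1$ for every $l$ in its support. We claim that
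\begin{equation}\label{test}
v\text{ cohesive and }a_i\cdot v\ge\rho\quad\Longrightarrow\quad a'_i\cdot v\ge0 .
\end{equation}
Let $D={\rm supp}\,v\cup\{i\}$ and $\tau=v+e_i$. Then $\tau_l(B\tau)_l\ge\rho/\sqrt N$ for every $l\in D$. Take a clean window on $D$ with target $0$ and $R=\emptyset$. Its fields on $D$ are at most $\rho/N$ in size, so its extensions by $\tau$ and by $-\tau$ are both MS. The student's stabilities at $i$ in these two states are nonnegative, and their sum is $2(Jv)_i$. This proves (\ref{test}).

\medskip\noindent\emph{Moderate couplings.}
Let $R_i=X\cup\{j:|a_{ij}|>L\}$, and let $O_i$ be the complement of $R_i\cup\{i\}$. By the choice of $L$, $|R_i|\le\beta N$. We show that for each nonzero integer vector $z$ supported on $O_i$,
\begin{equation}\label{order}
a_i\cdot z\ge8\rho\|z\|_1\quad\Longrightarrow\quad a_i'\cdot z\ge0 .
\end{equation}
The idea is to write $z$ as a telescoping sum of vectors to which (\ref{test}) applies.

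Put $n=\|z\|_1$ and $\mu=a_i\cdot z/n\in[8\rho,L]$. Write $z=z_1+\dots+z_n$ with $z_r=\epsilon_re_{j_r}$, $\epsilon_r=\pm1$, and set
\[
T_r=r\mu-a_i\cdot(z_1+\dots+z_r).
\]
The increments of $T_r$ lie in $[-2L,2L]$ and sum to zero. We can therefore order the $z_r$ so that $|T_r|\le2L$ for all $r$.

Set $P_0=P_{n+1}'=\emptyset$. Using Lemma \ref{helper}, choose $P_1',P_1,P_2',\dots,P_n$ in this order, all disjoint from $X$, as follows.
\begin{itemize}
\item For $P_r'$, use $U=P_{r-1}\cup\{j_r\}$, with $c_m=-Y$ on $P_{r-1}$, $c_{j_r}=0$ and $T=T_{r-1}+\mu/4$.
\item For $P_r$, use $U=P'_r\cup\{j_r\}$, with $c_m=-Y$ on $P'_r$, $c_{j_r}=\epsilon_rY$ and $T=T_r-\mu/4$. If $r<n$, also require $j_{r+1}\notin P_r$.
\end{itemize}
The exclusions are possible because the lemma supplies many disjoint sets. Define
\[
v_r=z_r+1_{P_r}-1_{P_r'}\quad(1\le r\le n),\qquad
v_r'=1_{P'_{r+1}}-1_{P_r}\quad(0\le r\le n).
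\]
These vectors sum to $z$.

Each of them is cohesive. A site $l$ of an auxiliary cluster receives at least $Y-1$ from each other auxiliary site, and at least $-1$ from $j_r$. Its total is at least $Y-2=3L+3\ge|a_{il}|+1$. The site $j_r$ receives at least $s(Y-2)\ge L+1$.

Moreover, $a_i\cdot v_0'$ and $a_i\cdot v_n'$ are at least $\mu/4-\rho$. All the other inner products with $a_i$ are at least $\mu/2-2\rho$. Both bounds are at least $\rho$, so summing (\ref{test}) proves (\ref{order}).

Any two sites $i,j\notin X$ have a common neighbor $l\notin X$ with $a_{il},a_{jl}\in[1,3]$. This is Lemma \ref{helper}(i), applied at a third site with $U=\{i,j\}$ and $c_i=c_j=2$. In particular $a_i$ has an entry at least $1$ in $O_i$. Hence
\[
\{\Lambda(a_i+e):\Lambda\ge0,\ \|e\|_\infty\le8\rho\}\subset\R^{O_i}
\]
is a closed convex cone, and its dual cone $\{z:a_i\cdot z\ge8\rho\|z\|_1\}$ has nonempty interior. Rational points are dense in the dual, so (\ref{order}) holds for real $z$ too. By duality there is $\Lambda_i\ge0$ with
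\[
|a'_{ij}-\Lambda_ia_{ij}|\le8\rho\Lambda_i\qquad(j\in O_i).
\]
Since $a$ and $a'$ are symmetric, the common neighbor gives $\Lambda_i=(1+O(\rho))\Lambda_l=(1+O(\rho))\Lambda_j$. Let $\Lambda$ be any one of the $\Lambda_i$, and put $\Xi=J-\Lambda B$. Then
\begin{equation}\label{moderate}
\sum_{j\in O_i}|\Xi_{ij}|\le C\Lambda\rho\sqrt N\qquad(i\notin X).
\end{equation}

\medskip\noindent\emph{Large couplings and fields.}
Let $i\notin X$ and $j\in R_i\setminus X$. For signs $\tau_i,\tau_j$, take a clean window on $D=\{i,j\}$ with $R=R_i$ and targets
\[
u_i^*=-B_{ij}\tau_j+2\tau_i\rho/N,\qquad u_j^*=-B_{ij}\tau_i+2\tau_j\rho/N .
\]
Its extension $\sigma$ by $(\tau_i,\tau_j)$ is an MS with $h_i(\sigma)\le3\rho/N$. The student retains it, so
\begin{equation}\label{tight}
0\le h_i'(\sigma)=\Lambda h_i(\sigma)+\tau_i\big[f_i'-\Lambda f_i+(\Xi\sigma)_i\big].
\end{equation}
By (\ref{moderate}) this gives $\tau_i(\omega+\Xi_{ij}\tau_j)\ge-C\Lambda\rho\sqrt N$, where
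\[
\omega=f_i'-\Lambda f_i+\sum_{m\in R_i\setminus\{j\}}\Xi_{im}\pi^{R_i}_m
\]
does not depend on the signs. All four choices of signs are allowed, so $|\Xi_{ij}|\le C\Lambda\rho\sqrt N$. Together with (\ref{moderate}), this proves (\ref{concl}).

Finally let $X=\emptyset$. Use clean windows on $D=\{i\}$ with $R=\emptyset$ and $u^*_i=2\tau_i\rho/N$. Taking both signs in (\ref{tight}) gives
\[
|f_i'-\Lambda f_i|\le3\Lambda\rho/N+\sum_j|\Xi_{ij}|\le C\Lambda\rho N^{3/2}\le\Lambda N^{-k}.\qedhere
\]
\end{proof}

\section{Partial information and the role of the hypotheses}

The student needs to see only an exponentially small fraction of the MS.

\begin{corollary}
Fix $K,\varepsilon,k,\theta$ as in Theorem \ref{main}. With probability $1-o(1)$, its conclusions hold for every student that retains either of the following training sets:
\begin{itemize}
\item[(i)] a suitably chosen set of at most $N^C$ metastable states;
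\item[(ii)] $\lceil e^{2\theta N}\rceil$ states drawn independently and uniformly from $\MS$.
\end{itemize}
\end{corollary}

\begin{proof}
The proof of Theorem \ref{main} uses polynomially many families of windows, and the list of families does not depend on the student. Choose one window from each family and include its metastable extensions. This gives (i).

For (ii), the set retained by a student is determined by the signs of $N2^N$ linear forms in at most $N^2$ parameters. There are therefore at most $e^{CN^3}$ such sets. One that misses more than a fraction $e^{-\theta N}$ of $\MS$ contains the whole sample with probability at most $\exp(-e^{\theta N})$. A union bound completes the proof.
\end{proof}

The exceptional set cannot be dropped in general. Take $B^0=0$ and $f=K\sqrt Ne_1$ with $K>3\varepsilon$. Then $\sigma_1=1$ in every MS, and a small change of $B_{1j}$ can be compensated by the opposite change of $f_j$.

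The perturbation cannot be made much weaker either. Take $B^0=0$, $f_i=1$ and $\varepsilon\le1/(4\sqrt{\log N})$. With high probability, all stabilities of the all-plus state are at least $1/2$. Any other MS, with minus spins on a set $D$, would need $2\varepsilon(G1_D)_i>1/2$ for all $i\in D$. This contradicts $\|G\|\le3$. The teacher then has a single MS and cannot be learned.

\section{Conclusion}

The question of Kanter and Gotesdyner has an affirmative answer near every pairwise Hamiltonian of bounded norm, apart from a bounded number of sites. The shortage of minima that Kuva, Kinouchi and Caticha identified as the obstacle for structured teachers is real, but spin glass disorder of any fixed strength removes it. The minima then number $e^{cN}$, and they fix the couplings to any polynomial accuracy.

The theorems concern the perturbed Hamiltonian. The perturbation is Gaussian, and it is small in operator norm and in energy per spin, though not necessarily entry by entry relative to $B^0$. We have also not proved that $O(N)$ end states of the zero temperature dynamics suffice, as the simulations of \cite{KKC} suggest for the spin glass. Whether polynomially many randomly generated MS suffice for every perturbed teacher remains open.

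\end{document}
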